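# The Smoothed Complexity of the Wolfe-Atwood Algorithm for Minimum-Volume Enclosing Ellipsoids Has Exponent 3/2 in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the Frank-Wolfe algorithm with away steps for the minimum-volume central enclosing ellipsoid problem, applied to $m$ arbitrary points in $\mathbf R^n$ after a Gaussian perturbation of relative size $\sigma\le1$. With probability at least $1-p$, it reaches accuracy $\epsilon$ in $n^{3/2}\,\mathrm{poly}(\ln m,1/\sigma,1/p)\ln(1/\epsilon)$ iterations from the Kumar-Yıldırım start. Gaussian data show that the exponent $3/2$ cannot be lowered.

**Keywords:** Smoothed analysis, linear convergence, away steps, minimum-volume ellipsoids, D-optimal design.

## 1 Introduction

Let the columns $x_1,\dots,x_m$ of a matrix $X$ span $\mathbf R^n$, where $m>n\ge2$. The smallest ellipsoid $\{x:x^THx\le n\}$ containing them is found by solving

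$$(P)\qquad \min_{H\succ0}\ -\ln\det H,\qquad x_i^THx_i\le n,\quad i=1,\dots,m.$$

Write $A(u):=\sum_iu_ix_ix_i^T$ for $u\in\mathbf R^m$. The dual of $(P)$ is the D-optimal design problem

$$(D)\qquad \max_u\ g(u):=\ln\det A(u),\qquad e^Tu=1,\quad u\ge0.$$

A standard method for $(D)$ is the Frank-Wolfe algorithm with the away steps of Wolfe [21] and Atwood [2], which we call the WA method. An iteration costs $O(mn)$ operations. Building on Khachiyan [11] and Kumar and Yıldırım [12], Todd and Yıldırım [19] showed that $O(n\ln n+n/\epsilon)$ iterations give accuracy $\epsilon$.

Ahipasaoglu, Sun and Todd [1] found that the method does far better in practice. With $n=30$ and $\epsilon=10^{-7}$, it took about 5,500 iterations for 10,000 points and 6,100 for 30,000. They proved a bound of the form $Q+56M\ln(1/\epsilon)$. However, $Q$ and $M$ depend on the data in an unspecified way, so the bound does not say how the work grows with $n$ and $m$.

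Later analyses also contain a data-dependent constant. Lacoste-Julien and Jaggi [13] proved global linear convergence of away-step methods for smooth strongly convex objectives, and Zhao [22] did so for $(D)$. Their rates involve the pyramidal width of a polytope or a related facial distance. Garber's bound [6] involves a strict complementarity margin, and the high-accuracy method of Li et al. [15] inherits Zhao's constant in its first phase.

Rademacher and Shu [16] studied such constants by the smoothed analysis of Spielman and Teng [18]. They showed that the pyramidal width behaves well for simplices, but can be exponentially small even for Gaussian polytopes. The recent paper [10] gives a smoothed bound for a sublinear Frank-Wolfe estimate and records the corresponding question for away steps as open.

We determine how the smoothed complexity of the WA method depends on the dimension. Our model is

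$$x_i=\bar x_i+\sigma\xi_i,\qquad \|\bar x_i\|\le\sqrt n,\qquad 0<\sigma\le1, \tag{1}$$

where the $\bar x_i$ are arbitrary and the $\xi_i$ are independent standard Gaussian vectors. Since $\|\xi_i\|\approx\sqrt n$, the parameter $\sigma$ measures the length of the noise relative to the data. As in Beier and Vöcking [3], we allow a failure probability $p\in(0,1/2]$. We set $L:=\ln(m/p)$ and assume exact arithmetic.

Section 2 reduces the analysis to an error bound. Section 3 bounds the support of the optimal design and gives a preliminary estimate. Section 4 proves the main result: with probability at least $1-p$, the method with the Kumar-Yıldırım start takes

$$O\!\left(\frac{n^{3/2}\sqrt L}{\sigma^5p}\,\ln\frac1\epsilon\right)$$

iterations for every $\epsilon\le1/2$, provided $n$ exceeds a constant times $L^9\sigma^{-18}p^{-2}$. Without this proviso, the bound is $n^{3/2}\ln(1/\epsilon)$ times a larger polynomial in $L$, $1/\sigma$ and $1/p$.

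Section 5 gives lower bounds for Gaussian data with $n$ large and $n^2\le m\le\exp(n^{1/9})$. With probability at least $9/10$, both the constant $M$ of [1] and the number of iterations needed for small $\epsilon$ are $\Omega(n^{3/2}\sqrt{\ln m})$. Moreover, from almost every start near the solution in the optimal face, the coefficient of $\ln(1/\epsilon)$ is $\Omega(n^{3/2}/\sqrt{\ln m})$.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

## 2 The algorithm and its error bound

A point $u$ of the unit simplex is *feasible* if $A(u)\succ0$. The gradient of $g$ then has components $w_i(u):=x_i^TA(u)^{-1}x_i$, which satisfy

$$u^Tw(u)=n,\qquad u_iw_i(u)\le1. \tag{2}$$

Let $g^*$ be the optimal value, and put

$$\gamma(u):=g^*-g(u),\qquad \delta(u):=\max\Big\{\max_i\frac{w_i(u)-n}{n},\ \max_{i:u_i>0}\frac{n-w_i(u)}{n}\Big\}.$$

A feasible $u^*$ is optimal exactly when $\delta(u^*)=0$, and then $H_*:=A(u^*)^{-1}$ is the unique solution of $(P)$. By (2), $u_i^*\le1/n$, and $u_i\le2/n$ whenever $\delta(u)\le1/2$. We call $u$ *$\epsilon$-primal feasible* if $w_i(u)\le(1+\epsilon)n$ for all $i$.

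The WA method stops if $\delta(u)\le\epsilon$. Otherwise it takes an index $i$ attaining $\delta(u)$ and maximizes $g$ over the feasible points of the line through $u$ and $e_i$. If this sets $u_i$ to zero, the step is a *drop-iteration*. In all other cases the new point is

$$T_i(u):=u+\frac{w_i(u)/n-1}{w_i(u)-1}\,(e_i-u). \tag{3}$$

We write $N(\epsilon)$ for the number of iterations performed. The following facts come from [11, 12, 19] and are collected in Section 2 of [1].

**Lemma 2.1** *(a) If $u$ is $\epsilon$-primal feasible, then $\gamma(u)\le n\epsilon$.*

*(b) A drop-iteration does not decrease $g$. Any other iteration from $u$ increases $g$ by at least $\frac27\min\{\delta(u),\frac12\}^2$.*

*(c) The Kumar-Yıldırım (KY) start has at most $2n$ positive components, and from it $N(1/2)\le Cn\ln n$.* □

We call $M$ an *error-bound constant* if

$$\gamma(u)\le M\delta(u)^2\quad\text{for all feasible }u\text{ with }\delta(u)\le1/2. \tag{4}$$

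Proposition 2.1 of [1] gives such an inequality for sufficiently small $\delta(u)$. The counting argument used there yields the following.

**Proposition 2.1** *Let $M$ be an error-bound constant and let $\epsilon\le1/2$. From a feasible start $u_0$ with $k_0$ positive components,*

$$N(\epsilon)\le k_0+28\gamma(u_0)+28M\log_2(1/\epsilon).$$

*From the KY start, $N(\epsilon)\le C(n\ln n+M\ln(1/\epsilon))$.*

**Proof:** We first count the iterations that are not drops. At most $14\gamma(u_0)$ of them have $\delta(u)>1/2$. For $\beta=1/2,1/4,\dots$, consider those with $\beta/2<\delta(u)\le\beta$. At the first of these the gap is at most $M\beta^2$, and each gains at least $\beta^2/14$, so there are at most $14M$.

Each drop removes a component that was positive initially or was made positive by a counted iteration. This proves the first bound. For the second, apply it from the first iterate with $\delta(u)\le1/2$. □

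To estimate $M$, we bound the gap from both sides in terms of $u-u^*$. For $B\succ0$, let $\|Y\|_B:=\|B^{-1/2}YB^{-1/2}\|_F$.

**Lemma 2.2** *Let $u$ be feasible, $u^*$ optimal, and $B=A((u+u^*)/2)$. Then*

$$\tfrac14\|A(u-u^*)\|_B^2\le\gamma(u)\le n\,\delta(u)\,\|u-u^*\|_1. \tag{5}$$

**Proof:** By concavity, $\gamma(u)\le\sum_i(w_i(u)-n)(u_i^*-u_i)$. The factor $u_i^*-u_i$ can be negative only if $u_i>0$, so each term is at most $n\delta(u)|u_i^*-u_i|$.

For the lower bound, put $E:=\frac12B^{-1/2}A(u-u^*)B^{-1/2}$. Then $A(u)$ and $A(u^*)$ equal $B^{1/2}(I\pm E)B^{1/2}$, and

$$g(u)+g^*=2\ln\det B+\ln\det(I-E^2)\le2g^*-\|E\|_F^2.\qquad\square$$

Because the norm is taken at the midpoint, (5) holds even when the gap is large. This will give us (4) with no initial phase of unknown length.

## 3 The effect of dilating one point

Let $\psi_i(t)$ be the optimal value of $(D)$ when $x_i$ is replaced by $e^{t/2}x_i$. For a fixed feasible $u$, the objective becomes

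$$g(u)+\ln\big(1+(e^t-1)u_iw_i(u)\big). \tag{6}$$

By (2) this is convex in $t$, and its slope at zero is $u_iw_i(u)$. Hence $\psi_i$ is convex, and $nu_i$ is a subgradient of $\psi_i$ at $t$ whenever $u$ is optimal for that value of $t$.

Suppose that the points other than $x_i$ span $\mathbf R^n$. Let $u^-$ be an optimal design for them, extended by $u_i^-=0$, and let $\theta_i:=w_i(u^-)/n-1$. This is the amount by which $x_i$ violates their minimum-volume ellipsoid. Counting support points through such violations is familiar from the sampling lemma of Gärtner and Welzl [7]. We also use the size of the violation.

**Lemma 3.1** *Let $u^*$ be optimal. If $\theta_i<0$, then $w_i(u^*)<n$ and $u_i^*=0$. If $\theta_i>0$, then $nu_i^*\ge\frac27\min\{\theta_i,\frac12\}$.*

**Proof:** If $\theta_i<0$, then $u^-$ is optimal for the whole problem, and the claim follows from the uniqueness of $H_*$. If $0<\theta_i\le1/2$, then Lemma 2.1(b) and concavity give

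$$\tfrac27\theta_i^2\le\gamma(u^-)\le\sum_ju_j^*(w_j(u^-)-n)\le nu_i^*\theta_i.$$

If $\theta_i>1/2$, shrink $x_i$ until $\theta_i=1/2$ and use the monotonicity of the subgradients of $\psi_i$. □

From now on the data follow (1). Almost surely, any $n$ of the points are linearly independent and no $\theta_i$ is zero. Each $\psi_i$ is also differentiable at zero almost surely, since along each ray this fails for only countably many positions of $x_i$. We assume these properties henceforth. Then $u^*$ is unique, its support is $S:=\{i:\theta_i>0\}$, and $w_i(u^*)<n$ for $i\notin S$.

A small dilation has little effect on the distribution of a point. Put

$$\Lambda:=\sigma^{-1}\sqrt{nL}+L,\qquad \eta:=1/\Lambda\le1/2.$$

For $x=\bar x+\sigma\xi$ as in (1), let $\Omega$ be the event

$$\big|\|\xi\|^2-n\big|\le2\sqrt{3nL}+6L,\qquad |\xi^T\bar x|\le\sqrt{6nL}. \tag{7}$$

By the Gaussian and chi-square tail bounds [14], $\Omega$ fails with probability at most $4e^{-3L}$. Thus the corresponding events $\Omega_1,\dots,\Omega_m$ all hold with probability at least $1-p/9$.

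**Lemma 3.2** *For measurable $F\ge0$ and $|t|\le\eta$, we have $\mathbf E[F(x)1_\Omega]\le C\,\mathbf EF(e^{t/2}x)$.*

**Proof:** Let $f$ be the density of $x$, and put $\lambda:=e^{-t/2}$ and $b:=\bar x/\sigma$. The density of $e^{t/2}x$ at $y$ is $\lambda^nf(\lambda y)$. For $y=\bar x+\sigma\xi$,

$$\ln\frac{f(y)}{\lambda^nf(\lambda y)}=\frac n2(e^{-t}-1+t)+\frac{e^{-t}-1}2(\|\xi\|^2-n)+\lambda(\lambda-1)\xi^Tb+\frac{(\lambda-1)^2}2\|b\|^2.$$

Under (7), each of the four terms is at most $C$. □

**Proposition 3.1** $\mathbf E|S|\le Cn\Lambda$.

**Proof:** Fix the points other than $x_i$. Lemma 3.2 with $t=-\eta$ gives

$$\Pr(\theta_i\ge0)\le4e^{-3L}+C\Pr(\theta_i\ge\eta).$$

By Lemma 3.1 and $e^Tu^*=1$, at most $7n/(2\eta)$ indices have $\theta_i\ge\eta$. Summing over $i$ proves the claim. □

The same idea gives a first error bound. We will need it when the noise is very small or $m$ is very large.

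**Theorem 3.1** *Under (1), with probability at least $1-p$, the number $Cn^2\Lambda^2/p^2$ is an error-bound constant.*

**Proof:** Let $q_i$ be the left derivative of $\psi_i$. It is nonnegative and nondecreasing, and $q_i(0)=nu_i^*$. Put

$$\kappa_i(t):=\sup_{t'<t}\frac{q_i(t)-q_i(t')}{t-t'},\qquad \Gamma:=\sum_i\sqrt{\kappa_i(0)}.$$

For feasible $u$ and $t>0$, the convexity of (6) gives

$$g(u)-tu_iw_i(u)\le\psi_i(-t)\le g^*-tnu_i^*+\tfrac12\kappa_i(0)t^2.$$

Optimizing over $t$, we find $nu_i^*-u_iw_i(u)\le\sqrt{2\kappa_i(0)\gamma(u)}$. The left-hand sides sum to zero, and $\sum_i|u_iw_i(u)-nu_i|\le n\delta(u)$. Therefore

$$n\|u-u^*\|_1\le n\delta(u)+2\Gamma\sqrt{2\gamma(u)}.$$

Together with (5), this gives $\gamma(u)\le(2n+8\Gamma^2)\delta(u)^2$.

It remains to bound $\Gamma$. Apply the Hardy-Littlewood maximal inequality to the measure $dq_i$ on $(-\infty,0)$. It shows that $\{t\le0:\kappa_i(t)>\alpha\}$ has length at most $Cq_i(0)/\alpha$. Hence

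$$\frac1\eta\int_{-\eta}^0\sqrt{\kappa_i(t)}\,dt\le\int_0^\infty\min\Big\{1,\frac{C\Lambda q_i(0)}{\beta^2}\Big\}d\beta\le C\sqrt{\Lambda nu_i^*}.$$

Now $\kappa_i(t)$ is the value of $\kappa_i(0)$ for the dilated data. Averaging Lemma 3.2 over $t\in[-\eta,0]$ thus yields

$$\mathbf E\sum_i\sqrt{\kappa_i(0)}\,1_{\Omega_i}\le C\,\mathbf E\sum_i\sqrt{\Lambda nu_i^*}\le C\sqrt{\Lambda n\,\mathbf E|S|}\le Cn\Lambda.$$

By Markov's inequality, $\Gamma\le Cn\Lambda/p$ with probability at least $1-p$. □

## 4 The optimal dependence on the dimension

Theorem 3.1 treats the coordinates of $u-u^*$ one at a time, and its bound is the square of our bound on $|S|$. We now remove the square.

The vector $v=u-u^*$ sums to zero and is negative only on $S$. So at least half of its 1-norm lies on $S$, however many components of $u$ are positive. By (5), it suffices to bound $\|A(v)\|_B$ from below for such vectors. This is a compatibility condition in the sense of sparse regression [8].

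Related bounds are known for matrices $x_ix_i^T$ formed from isotropic random vectors (Fengler and Jung [5]) and for perturbed tensor products (Bhaskara et al. [4]). Here we need the sharp order in $n$ for arbitrary $\bar x_i$, in a norm that itself depends on the noise and on $u$. The trace of $B$ is $O(n)$, so $B$ has few large eigenvalues. We will therefore show that $A(v)$ is far from every matrix of low rank.

Let $\rho_\ell(Y)$ be the Frobenius distance from $Y$ to the matrices of rank at most $\ell$. It is 1-Lipschitz and does not increase on passing to a submatrix. For a vector $v$, put $\rho_\ell(v):=\rho_\ell(\mathrm{Diag}\,v)$. This is the Euclidean norm of $v$ after its $\ell$ entries of largest magnitude are deleted.

**Lemma 4.1** *Let $Y=Z+\Xi W$, where $Z$ and $W$ are fixed and $\Xi$ is a standard Gaussian matrix with $d$ rows. For each integer $1\le\ell\le d/4$, with probability at least $1-e^{-\ell d}$,*

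$$\rho_\ell(Y)\ge\tfrac14\sqrt d\,\rho_{20\ell}(W).$$

**Proof:** We may assume $P:=\rho_{20\ell}(W)^2>0$. For a set $J$ of $2\ell$ rows of $Y$, let $Q_J$ be the sum of the squared distances of the other rows from their span. Guruswami and Sinop [9] proved that, for $r\ge\ell$, projecting any matrix $Y$ onto the span of a suitable set of $r$ rows leaves squared Frobenius error at most $\frac{r+1}{r-\ell+1}\rho_\ell(Y)^2$. Thus $\min_JQ_J\le2\rho_\ell(Y)^2$.

Fix $J$ and condition on its rows. The other rows, projected onto the orthogonal complement of their span, are independent Gaussian vectors. By interlacing, the $j$th largest eigenvalue of their covariance is at least $b_j$, the square of the $(j+2\ell)$th singular value of $W$. Whatever its mean, each projected row $z$ therefore satisfies

$$\mathbf Ee^{-t\|z\|^2}\le\prod_j(1+2tb_j)^{-1/2}\qquad(t>0).$$

Take $h:=18\ell$ and $t:=h/(2P)$, and note that $\sum_{j>h}b_j=P$. We claim that $\sum_j\min\{1,2tb_j\}\ge h$. Indeed, either the first $h$ terms all equal one, or the remaining terms are not truncated and sum to $h$. Since $1+a\ge2^{\min\{1,a\}}$ for $a\ge0$, the product is at most $2^{-h/2}$.

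There are at least $d/2$ rows outside $J$, so

$$\Pr(Q_J\le dP/8)\le e^{hd/16}\,2^{-hd/4}\le e^{-1.9\ell d}.$$

A union bound over at most $2^d$ sets $J$ completes the proof. □

Let $d:=\lfloor n/2\rfloor$, and let $X_1$ and $X_2$ consist of the first $d$ and the next $d$ rows of $X$. Then $A_{12}(v):=X_1\mathrm{Diag}(v)X_2^T$ is an off-diagonal block of $A(v)$ whose two outer factors are independent. Let $V_k$ be the set of averages of $k$ vectors from $\{\pm e_1,\dots,\pm e_m\}$, with repetitions allowed.

**Lemma 4.2** *With probability at least $1-ne^{-kL}$, every $v\in V_k$ and every integer $\ell$ with $2kL/d\le\ell\le d/80$ satisfy*

$$\rho_\ell(A_{12}(v))\ge\frac{\sigma^2d}{16}\,\rho_{400\ell}(v).$$

**Proof:** Fix $v$ and $\ell$. Apply Lemma 4.1 to $X_2\mathrm{Diag}(v)$, with $20\ell$ in place of $\ell$. Then apply it to $A_{12}(v)$, conditionally on $X_2$. The inequality follows, except with probability $2e^{-\ell d}\le2e^{-2kL}$. There are at most $(2m)^k\le e^{kL}$ vectors $v$ and at most $d/80$ values of $\ell$. □

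We pass from $V_k$ to general vectors by Maurey's sampling argument, which Rudelson and Zhou [17] used for a similar purpose. Suppose $\|v\|_1=1$ and $\|x_ix_i^T\|_B=x_i^TB^{-1}x_i\le9n$ for all $i$. Let $\tilde v$ be the average of $k$ independent draws, each equal to $\mathrm{sign}(v_i)e_i$ with probability $|v_i|$. The expectation of $n^2\|\tilde v-v\|^2+\|A(\tilde v-v)\|_B^2$ is at most $82n^2/k$. So some $\tilde v\in V_k$ has

$$\|\tilde v-v\|\le10/\sqrt k,\qquad \|A(\tilde v-v)\|_B\le10n/\sqrt k. \tag{8}$$

Call $B$ *admissible* if $B=A(u')$ for a feasible $u'$, with $u_i'\le2/n$ and $x_i^TB^{-1}x_i\le3n$ for all $i$.

**Proposition 4.1** *There is an absolute constant $c_0>0$ with the following property. Let $s$ be an integer with $n^{3/2}\le s\le c_0\sigma^8n^2/L^4$. Then, with probability at least $1-p/2$,*

$$n\|v\|_1\le C\sigma^{-2}\sqrt s\,\|A(v)\|_B$$

*for every admissible $B$ and every $v$ that has at least half of its 1-norm on at most $s$ coordinates.*

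**Proof:** Put

$$k:=\lceil C_1s/\sigma^4\rceil,\qquad \ell_0:=\lceil kL/d\rceil,\qquad j_0:=800\ell_0.$$

We will choose $C_1\ge1$ first and then take $c_0$ small in terms of it. The constants $C$ below depend on neither. For small $c_0$, the hypothesis on $s$ makes $L/(\sigma^2n)$ as small as we wish, and gives

$$n^2/s\le s/n\le j_0\le\sqrt s/L\le n. \tag{9}$$

We assume that the events $\Omega_i$ and the conclusion of Lemma 4.2 hold, and that $|\xi_i^Tx_j|\le\sqrt{6L}\,\|x_j\|$ for all $i\ne j$. The total probability of failure is at most $p/9+ne^{-kL}+2m^2e^{-3L}\le p/2$. From (7) we then have

$$\|x_i\|\le3\sqrt n,\qquad \sigma n/2\le\xi_i^Tx_i\le5n,\qquad (\xi_i^Tx_j)^2\le54nL\quad(i\ne j). \tag{10}$$

Scale $v$ so that $\|v\|_1=1$, order its entries by decreasing magnitude, and put $r:=\|A(v)\|_B$.

We first bound the $j_0$ largest entries. By (10) and admissibility, $\xi_i^TB\xi_i\le50n+54nL$. Hence $|\xi_i^TA(v)\xi_i|\le r\,\xi_i^TB\xi_i\le CnLr$. On the other hand,

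$$|\xi_i^TA(v)\xi_i|\ge|v_i|\sigma^2n^2/4-54nL.$$

Thus $|v_i|\le CL(r+1)/(\sigma^2n)$ for each $i$, and by (9),

$$\sum_{i\le j_0}|v_i|\le\frac{C\sqrt s}{\sigma^2n}(r+1). \tag{11}$$

For the remaining entries, let $\ell_0\le\ell\le d/160$. Let $\Pi$ project onto the orthogonal complement of $\ell$ leading eigenvectors of $B$. Since $\mathrm{Tr}\,B\le9n$, the other eigenvalues of $B$ are at most $9n/\ell$. For any $Y$, the matrix $Y-\Pi Y\Pi$ has rank at most $2\ell$, so

$$\rho_{2\ell}(Y)\le\|\Pi Y\Pi\|_F\le\frac{9n}\ell\|Y\|_B.$$

Take $Y=A(\tilde v)$, with $\tilde v$ as in (8). Lemma 4.2 gives

$$\frac{\sigma^2d}{16}\Big(\rho_{800\ell}(v)-\frac{10}{\sqrt k}\Big)\le\frac{9n}\ell\Big(r+\frac{10n}{\sqrt k}\Big).$$

Choosing $\ell=\lfloor j/800\rfloor$, we obtain

$$\rho_j(v)\le\frac C{\sigma^2j}\Big(r+\frac n{\sqrt k}\Big)\qquad\text{for }j_0\le j\le n. \tag{12}$$

The entries with indices in $(j,2j]$ have 1-norm at most $\sqrt j\,\rho_j(v)$. We sum this over $j=j_0,2j_0,4j_0,\dots$ below $n$. The entries with indices in $(n,s]$ have 1-norm at most $\sqrt s\,\rho_n(v)$. Hence (12) gives

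$$\sum_{j_0<i\le s}|v_i|\le\frac C{\sigma^2}\Big(\frac1{\sqrt{j_0}}+\frac{\sqrt s}n\Big)\Big(r+\frac n{\sqrt k}\Big).$$

By (9), $1/\sqrt{j_0}\le\sqrt s/n$. Adding (11), we find

$$\frac12\le\sum_{i\le s}|v_i|\le\frac{C\sqrt s}{\sigma^2n}\Big(r+1+\frac n{\sqrt k}\Big)\le\frac{C\sqrt s}{\sigma^2n}\,r+C\sqrt{c_0}+\frac C{\sqrt{C_1}}.$$

Choose $C_1$ and then $c_0$ so that each of the last two terms is at most $1/8$. □

We can now prove our main result.

**Theorem 4.1** *Let the data follow (1), let $0<p\le1/2$, and let $L=\ln(m/p)$. There is an absolute constant $C_0$ for which the following hold.*

*(a) If $n\ge C_0L^9\sigma^{-18}p^{-2}$, then with probability at least $1-p$,*

$$M=\frac{Cn^{3/2}\sqrt L}{\sigma^5p}$$

*is an error-bound constant.*

*(b) For all $m>n\ge2$, with probability at least $1-p$, the number $M=Cn^{3/2}L^{16}\sigma^{-29}p^{-5}$ is an error-bound constant.*

*In either case, on the same event, the WA method with the KY start satisfies $N(\epsilon)\le CM\ln(1/\epsilon)$ for every $\epsilon\le1/2$.*

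**Proof:** (a) Here $\Lambda\le2\sqrt{nL}/\sigma$. By Proposition 3.1 and Markov's inequality, with probability at least $1-p/2$,

$$|S|\le s:=\big\lceil Cn^{3/2}\sqrt L/(\sigma p)\big\rceil.$$

For large $C_0$, this $s$ satisfies the hypothesis of Proposition 4.1. Assume that its conclusion also holds.

Let $\delta(u)\le1/2$ and $B:=A((u+u^*)/2)$. The components of $u$ and $u^*$ are at most $2/n$, and $B\succeq A(u^*)/2$ gives $x_i^TB^{-1}x_i\le2n$. So $B$ is admissible. Applying Proposition 4.1 to $v=u-u^*$ and using both inequalities in (5), we obtain

$$\gamma(u)\le C\sigma^{-2}\sqrt s\,\delta(u)\,\|A(v)\|_B\le C\sigma^{-2}\sqrt s\,\delta(u)\sqrt{\gamma(u)}.$$

Thus $\gamma(u)\le C\sigma^{-4}s\,\delta(u)^2$.

(b) If (a) does not apply, then $n^{3/2}\le CL^{27/2}\sigma^{-27}p^{-3}$. Since $\Lambda\le2\sqrt n\,L/\sigma$, Theorem 3.1 gives the constant $Cn^3L^2\sigma^{-2}p^{-2}$, which is within the stated bound.

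The iteration count follows from Proposition 2.1. □

To conclude this section, we show that part (a) also holds for ellipsoids with a free center, when $m>n+1$. The method is then run on the points $(x_i;1)\in\mathbf R^{n+1}$, whose last coordinate is not perturbed. Two changes are needed.

First, for the lifted points, $(n+1)(1+\theta_i)=1+(x_i-z)^TQ(x_i-z)$. Here $Q\succ0$ and $z$ depend only on the other points, and $z$ lies in their convex hull. When $\|z\|\le3\sqrt n$, Lemma 3.2 applies to $(x_i-z)/4$ with $\sigma/4$ in place of $\sigma$. Conditionally on the other points, it gives

$$\Pr(\theta_i\ge0)\le4e^{-3L}+C\Pr(\theta_i\ge\eta/8).$$

By Lemma 3.1, the bound of Proposition 3.1 therefore holds for the expectation restricted to the event (10).

Second, $B$ and $A(v)$ are the leading blocks of their lifted counterparts. Passing to leading blocks increases neither $x_i^TB^{-1}x_i$ nor $\|A(v)\|_B$, because for symmetric $Y$,

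$$\|Y\|_B=\max\{\mathrm{Tr}(YZ):Z=Z^T,\ \mathrm{Tr}(BZBZ)\le1\}.$$

Since $2(n+1)\le3n$, Proposition 4.1 applies as before.

## 5 Lower bounds for Gaussian data

We now take every $\bar x_i=0$, and by scaling we may take $\sigma=1$. Throughout this section $n$ is sufficiently large and $n^2\le m\le\exp(n^{1/9})$. We use the earlier lemmas with $p=1/2$, so that $L=\ln(2m)$, and we put

$$K:=n^{3/2}\sqrt L,\qquad \Delta:=n^2/K=\sqrt{n/L}.$$

The events $\Omega_i$ all hold with probability $1-o(1)$.

**Lemma 5.1** *With probability at least $0.95$, every feasible $u$ with at most $cK$ positive components has $\gamma(u)\ge2\Delta$.*

**Proof:** Define $R$ by $\Pr(\|x_i\|^2\ge R)=K/m$, and put $y_i:=\max\{\|x_i\|^2-R,0\}$ and $g_0:=n\ln(R/n)$.

We first estimate $y$. The density $f$ of $\|x_i\|^2$ satisfies $f(n)\ge c/\sqrt n$ and

$$(\ln f)'(r)=-\frac{r-n+2}{2r}.$$

Hence $f\ge ce^{-L/8}/\sqrt n$ on $[n,n+\sqrt{nL}/2]$. Since $K/m\le m^{-1/4}\sqrt L$, it follows that $R\ge n+\sqrt{nL}/4$. Beyond $R$ we therefore have $(\ln f)'\le-c\sqrt{L/n}$, so $\mathbf Ey_i^2\le C(K/m)(n/L)$. By Markov's inequality and (7), with probability at least $0.98$,

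$$\|y\|^2\le Cn^2\Delta,\qquad \max_iy_i\le C\sqrt{nL}. \tag{13}$$

Next we bound $g^*$ from below. With probability $1-o(1)$, the number $K'$ of points with $\|x_i\|^2\ge R$ is at least $K/2$. Given the lengths, their directions are independent and uniform. Let $\Sigma$ be the average of $nx_ix_i^T/\|x_i\|^2$ over these points. Then $\mathrm{Tr}\,\Sigma=n$ and $\mathbf E\|\Sigma-I\|_F^2\le n^2/K'$. The matrix Chernoff bound [20] gives $\Sigma\succeq I/2$, except with probability $ne^{-K'/(8n)}$.

Put uniform weights on these points and use $\ln(1+\lambda)\ge\lambda-\lambda^2$ for $\lambda\ge-1/2$. With probability at least $0.98$, this gives

$$g^*\ge g_0+\ln\det\Sigma\ge g_0-C\Delta. \tag{14}$$

Finally, let $u$ have at most $j$ positive components. We may assume that it is optimal among the designs on its support, so that $u_i\le1/n$. Put $a:=\mathrm{Tr}\,A(u)/n\le2$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A(u)/a-I$. They sum to zero, and $na\le R+u^Ty$. Hence

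$$g(u)\le g_0+u^Ty-D,\qquad D:=\sum_l\big(\lambda_l-\ln(1+\lambda_l)\big)\ge\frac14\sum_l\min\{\lambda_l^2,1\}. \tag{15}$$

Let $\ell:=\lceil\sqrt n\,L^2\rceil$. If $D>\ell/4$, the claim follows from (13)-(15). Otherwise at most $\ell$ of the $\lambda_l$ exceed one, and so

$$\rho_\ell(A_{12}(u))\le\rho_\ell(A(u)-aI)\le4\sqrt D.$$

Put $\rho:=\rho_{400\ell}(u)$. Apply Lemma 4.2 with $k=\lceil K\rceil$, which fails with probability $o(1)$, and (8) with $B=I$. They give $4\sqrt D\ge d\rho/16-11\sqrt\Delta$. Thus $D\ge c_1n^2\rho^2-\Delta$ for an absolute constant $c_1>0$.

The $400\ell$ largest components of $u$ sum to at most $400\ell/n\le1/2$. Hence $\rho^2\ge1/(4j)$, and by (13),

$$u^Ty\le CL^{5/2}+\rho\|y\|\le C\Delta+\tfrac12c_1n^2\rho^2.$$

Now (14) and (15) yield $\gamma(u)\ge c_1n^2/(8j)-C\Delta$. This is at least $2\Delta$ if $j\le cK$ with $c$ small. □

To bound the rate of convergence, we need the matrix

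$$G:=\big((x_i^TH_*x_j)^2\big)_{i,j\in S},$$

which is minus the Hessian of $g$ at $u^*$, restricted to $S$. It satisfies $G_{ii}=n^2$ and $Gu^*=ne$. It is also positive definite. Indeed, $v^TGv=0$ implies $A(v)=0$, hence $ne^Tv=\mathrm{Tr}(H_*A(v))=0$, and then $v=0$ by the uniqueness of $u^*$.

The next lemma will show that no two search directions are extremely close to being conjugate.

**Lemma 5.2** *With probability $1-o(1)$, we have $|G_{ij}-n|\ge m^{-12}$ for all distinct $i,j\in S$.*

**Proof:** Suppose that a measurable set meets each ray $\{e^{t/2}y:t\in\mathbf R\}$ in a set of values of $t$ of length at most $\beta$. Averaging Lemma 3.2 over $t$ shows that its probability is at most

$$C\Lambda\beta+4e^{-3L}. \tag{16}$$

Apply this to the events $0<\theta_i\le m^{-3}$. By Lemma 3.1, with probability $1-o(1)$ we have $u_i^*\ge m^{-4}$ for all $i\in S$.

Now fix $i\ne j$ and all points other than $x=x_i$, with $\|x_j\|\le2\sqrt n$. Let $z$ be one of $\pm\sqrt n\,x_j$. Call $x$ *bad* if the resulting problem has an optimal design $u$, with $H:=A(u)^{-1}$, such that

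$$u_i,u_j\ge m^{-4},\qquad |n-z^THx|\le m^{-12}.$$

For such an $x$ we have $(x_j^THx)^2\ge n/2$. Since $\sum_lu_l(x_l^THx)^2=n$, it follows that $1-nu_i\ge m^{-4}/2$.

Keep $u$ fixed and move $x$ to $x+h$. This multiplies $\det A(u)$ by

$$1+2u_i\,x^THh+u_i(1-nu_i)\,h^THh+u_i^2(x^THh)^2.$$

Take $h=\alpha(x-z)$. Since $(x-z)^TH(x-z)\ge(n-\sqrt n)^2\ge2$, the factor is at least $1-|\alpha|m^{-12}+\alpha^2m^{-8}$. So the optimal value strictly increases if $|\alpha|>m^{-4}$.

Two bad points cannot each have a larger optimal value than the other. Hence, on any ray from $z$, the distances of the bad points from $z$ agree to within a factor $(1-m^{-4})^{-1}$. Apply (16) to $(x-z)/(2\sqrt n)$, which follows (1) with $\sigma=1/(2\sqrt n)$. It shows that $x$ is bad with probability $O(m^{-3})$.

A union bound now shows that, with probability $1-o(1)$, both numbers $|n\pm\sqrt n\,x_i^TH_*x_j|$ exceed $m^{-12}$ for all distinct $i,j\in S$. One of the two is at least $n$, and their product is $n|G_{ij}-n|$. □

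**Theorem 5.1** *Let $n$ be sufficiently large, let $n^2\le m\le\exp(n^{1/9})$, and let the $x_i$ be independent standard Gaussian vectors. With probability at least $9/10$, all of the following hold.*

*(a) For every $\epsilon\le(n\ln m)^{-1/2}$, the WA method with the KY start needs at least $cn^{3/2}\sqrt{\ln m}$ iterations to become $\epsilon$-primal feasible. So does any method that starts with at most $2n$ positive weights and adds at most one per iteration.*

*(b) If $\gamma(u)\le M\delta(u)^2$ whenever $\delta(u)$ is sufficiently small, then $M\ge cn^{3/2}\sqrt{\ln m}$.*

*(c) Let $F$ be the face of the simplex with support $S$. From almost every start in some neighborhood of $u^*$ in $F$, the WA method satisfies*

$$\liminf_{\epsilon\to0}\frac{N(\epsilon)}{\ln(1/\epsilon)}\ge\frac{cn^{3/2}}{\sqrt{\ln m}}.$$

**Proof:** Assume the conclusions of Lemmas 5.1 and 5.2. In particular, $s:=|S|\ge cK$. Part (a) follows from Lemmas 2.1(a) and 5.1, since $n\epsilon<2\Delta$.

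(b) For $\zeta\in\{-1,1\}^S$, put $z:=\zeta-(\zeta^Tu^*)e$ and $v:=G^{-1}z$. Since $G^{-1}e=u^*/n$, we have $e^Tv=0$ and

$$v^TGv=\zeta^TG^{-1}\zeta-(\zeta^Tu^*)^2/n.$$

The average of this over $\zeta$ is $\mathrm{Tr}\,G^{-1}-\|u^*\|^2/n\ge(s-1)/n^2$. Choose $\zeta$ attaining at least the average. Recall that $w_i(u^*)<n$ off $S$, and note that $\|z\|_\infty\le2$. As $t\to0$, we obtain

$$\delta(u^*+tv)\le\frac{2|t|}n+O(t^2),\qquad \gamma(u^*+tv)\ge\frac{(s-1)t^2}{2n^2}-O(|t|^3).$$

Hence $M\ge(s-1)/8$.

(c) Measure lengths and volumes in $F$ using the inner product defined by $G$. The directions $d_i:=e_i-u^*$, $i\in S$, satisfy $d_i^TGd_j=G_{ij}-n$. By Lemma 5.2, the cosine of the angle between any two of them has absolute value at least $\mu:=m^{-13}$.

Near $u^*$, the set $Z_i:=\{u\in F:w_i(u)=n\}$ is a smooth manifold of dimension $s-2$, with normal $d_i$ at $u^*$. The map $T_i$ in (3) is smooth there, fixes $u^*$, and takes values in $Z_i$. Its derivative at $u^*$ is the orthogonal projection along $d_i$. For $j\ne i$, the restriction $T_j:Z_i\to Z_j$ therefore has Jacobian at least $\mu$ in absolute value at $u^*$.

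Let $U:=\{u\in F:\gamma(u)<\gamma_0\}$. For small $\gamma_0>0$, the following hold:

- each $T_i$, $i\in S$, maps $U$ into itself and is a submersion into $Z_i$;
- for $j\ne i$, the map $T_j$ is injective on $Z_i\cap U$, with Jacobian at least $\mu/2$ in absolute value;
- every WA iteration from a point of $U$ applies one of these maps.

Consecutive iterations use different indices. If the method reaches $u^*$ exactly, we extend its index sequence arbitrarily subject to this rule.

Fix $i$ and put $r_k:=(4s/\mu)^{-k/(s-2)}$. Consider the points of $Z_i\cap U$ that some such sequence of $k$ further steps takes to within distance $r_k$ of $u^*$. There are at most $s^k$ sequences, so these points have $(s-2)$-dimensional volume at most

$$(2s/\mu)^k\,O(r_k^{s-2})=O(2^{-k}),$$

where the implied constant depends on the data but not on $k$. By the Borel-Cantelli lemma, the points that have this property for infinitely many $k$ form a null set. Its preimage under the submersion $T_i$ is also null.

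Thus, from almost every start in $U$, the iterate after $k+1$ steps is farther than $r_k$ from $u^*$ for all large $k$. Since $G$ is nonsingular, the distance from $u$ to $u^*$ is $O(\delta(u))$ near $u^*$ in $F$. It follows that

$$\liminf_{\epsilon\to0}\frac{N(\epsilon)}{\ln(1/\epsilon)}\ge\frac{s-2}{\ln(4s/\mu)}\ge\frac{cK}{\ln m}.\qquad\square$$

We end by comparing the two sides. Fix $\sigma$ and $p$, and let $m\ge n^2$ with $\ln m$ at most a sufficiently small multiple of $n^{1/9}$. Theorems 4.1(a) and 5.1(b) then show that, in the worst case over the $\bar x_i$, the best error-bound constant valid with probability $1-p$ has order exactly $n^{3/2}\sqrt{\ln m}$. For Gaussian data and the starts in Theorem 5.1(c), Proposition 2.1 also determines the coefficient of $\ln(1/\epsilon)$ to within a factor $O(\ln m)$. For the KY start, our lower bound does not contain the factor $\ln(1/\epsilon)$. We do not claim that the powers of $\sigma$ and $p$, or the threshold on $n$ in Theorem 4.1(a), are best possible.

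## References

[1] S. D. Ahipasaoglu, P. Sun, and M. J. Todd. Linear convergence of a modified Frank-Wolfe algorithm for computing minimum-volume enclosing ellipsoids. *Optimization Methods and Software*, 23:5–19, 2008. Numbering and data refer to the version of October 5, 2006.

[2] C. L. Atwood. Sequences converging to D-optimal designs of experiments. *The Annals of Statistics*, 1:342–352, 1973.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

[4] A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. In *Proceedings of STOC*, 2014.

[5] A. Fengler and P. Jung. On the restricted isometry property of centered self Khatri-Rao products. arXiv:1905.09245, 2019.

[6] D. Garber. Revisiting Frank-Wolfe for polytopes: Strict complementarity and sparsity. arXiv:2006.00558, 2020.

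[7] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete and Computational Geometry*, 25:569–590, 2001.

[8] S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3:1360–1392, 2009.

[9] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In *Proceedings of SODA*, 2012.

[10] *High-dimensional geometry and smoothed complexity of Frank-Wolfe dynamics.* Preprint, arXiv:2612.49211.

[11] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21:307–320, 1996.

[12] P. Kumar and E. A. Yıldırım. Minimum volume enclosing ellipsoids and core sets. *Journal of Optimization Theory and Applications*, 126:1–21, 2005.

[13] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. arXiv:1511.05932, 2015.

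[14] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, 28:1302–1338, 2000.

[15] X. Li, J. Yu, J. Jiang, J. Gao, and A. Han. Beyond averaging in John ellipsoid approximation: High-accuracy algorithms in the leverage-score model. arXiv:2606.20082, 2026.

[16] L. Rademacher and C. Shu. The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes. arXiv:2009.12685, 2020.

[17] M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, 59:3434–3447, 2013.

[18] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

[19] M. J. Todd and E. A. Yıldırım. On Khachiyan's algorithm for the computation of minimum-volume enclosing ellipsoids. *Discrete Applied Mathematics*, 155:1731–1744, 2007.

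[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[21] P. Wolfe. Convergence theory in nonlinear programming. In J. Abadie, editor, *Integer and Nonlinear Programming*, pages 1–36. North-Holland, Amsterdam, 1970.

[22] R. Zhao. New analysis of an away-step Frank-Wolfe method for minimizing logarithmically-homogeneous barriers. arXiv:2305.17808, 2023.
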